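# EXACT MEAN VALUE INEQUALITIES AND THE SUBDIFFERENTIALS OF (SEMI-) STRICTLY QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that a continuous extended-real-valued function with convex domain on a Banach space is (semi-) strictly quasiconvex if and only if its Clarke–Rockafellar subdifferential is (semi-) strictly quasimonotone in the classical sense. This equivalence was thought to require local Lipschitz continuity. We then study the Fréchet subdifferential. The semistrict characterization holds for all locally Lipschitz functions exactly when the space is Asplund, and it fails for continuous functions already in the plane. Finally, locally Lipschitz quasiconvex functions satisfy an approximate mean value inequality with Fréchet subgradients in every Banach space. In particular, they are densely Fréchet subdifferentiable without any assumption on the space.

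## 1. INTRODUCTION

A basic aim of quasiconvex analysis is to match each kind of generalized convexity of a function with a kind of generalized monotonicity of its subdifferential. For quasiconvexity itself this has been done for all lower semicontinuous functions (see [14], [16]). For semistrict and strict quasiconvexity it was done for differentiable functions in [13] and for locally Lipschitz functions in [8].

The obstacle to going further is that (semi-) strict quasimonotonicity asks for subgradients *on* a prescribed segment, whereas the mean value theorem for non-Lipschitz functions ([22], [1]) only provides them *near* the segment. For continuous functions, Hadjisavvas [12] obtained one half of the semistrict characterization. Daniilidis and Garcia Ramos [7] held the full equivalence to be unavailable. They introduced *variational* notions, which accept nearby subgradients, and proved that these characterize the two classes of continuous functions.

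In this work we determine when subgradients can be found on the segment itself. For the Clarke–Rockafellar subdifferential of a continuous quasiconvex function, this is possible whenever the function is not constant there. Consequently the classical duality holds, unchanged, for continuous functions on every Banach space (Theorem 5).

For the smaller Fréchet subdifferential the answer depends on the space. On an Asplund space, a continuous quasiconvex function has a Fréchet subgradient almost everywhere on *every* line in its domain, except possibly where it attains its minimum over that line (Theorem 7). This property characterizes Asplund spaces, and so does the resulting semistrict duality for locally Lipschitz functions (Theorem 8). Without Lipschitz continuity that duality fails in the plane (Theorem 9).

Outside Asplund spaces, a Lipschitz function may have no Fréchet subgradient at all. We show that this never happens to a quasiconvex one: locally Lipschitz quasiconvex functions satisfy an approximate Fréchet mean value inequality in every Banach space (Theorem 13). Within this class, the variational semistrict duality of [7] therefore holds for the Fréchet subdifferential even in the spaces where the classical one fails (Corollary 14).

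Section 2 collects definitions and known results. Section 3 establishes the classical duality. Section 4 deals with Fréchet subgradients along lines, and Section 5 with Fréchet subgradients in arbitrary Banach spaces.

## 2. NOTATION AND BASIC DEFINITIONS

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$. We write $B(x,r)$ for open balls, $[x,y]$ and $]x,y[$ for closed and open segments, and $t^{\pm}=\max\{\pm t,0\}$.

Throughout, $f:X\to\mathbb R\cup\{+\infty\}$ is *continuous and has a nonempty convex domain*, as in [7]. Thus $\operatorname{dom}f$ is open. "Locally Lipschitz" means locally Lipschitz on $\operatorname{dom}f$.

The Clarke–Rockafellar subdifferential $\partial_Cf(x)$ consists of all $x^*\in X^*$ such that
$$\langle x^*,u\rangle\le \sup_{\delta>0}\ \limsup_{y\to x,\ t\searrow0}\ \inf_{v\in B(u,\delta)}\frac{f(y+tv)-f(y)}t\quad\text{for all }u\in X.$$
The Fréchet subdifferential $\partial_Ff(x)$ consists of all $x^*$ such that
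$$f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|).$$
One always has $\partial_Ff\subset\partial_Cf$. On Asplund spaces we also use the limiting subdifferential $\partial_Lf$, which lies between these two ([15]).

For $\partial=\partial_C$, and for $\partial=\partial_L$ when $X$ is Asplund, the following rule holds for every continuous convex $g:X\to\mathbb R$ (see [5], [15]):
$$f+g\text{ has a local minimum at }z\in\operatorname{dom}f\ \Longrightarrow\ 0\in\partial f(z)+\partial g(z).\tag{1}$$

With $x,y$ ranging over $\operatorname{dom}f$, the function $f$ is

- *quasiconvex* if its sublevel sets are convex;
- *semistrictly quasiconvex* if $f(x)<f(y)$ implies $f<f(y)$ on $]x,y[$;
- *strictly quasiconvex* if $x\ne y$ implies $f<\max\{f(x),f(y)\}$ on $]x,y[$.

For continuous functions each of these properties implies the preceding one. With $x_1,x_2$ ranging over $\operatorname{dom}f$ and $x_i^*$ over $T(x_i)$, an operator $T:X\rightrightarrows X^*$ is

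- *quasimonotone* if $\langle x_1^*,x_2-x_1\rangle>0$ implies $\langle x_2^*,x_2-x_1\rangle\ge0$;
- *semistrictly quasimonotone* if it is quasimonotone and
$$\langle x_1^*,x_2-x_1\rangle>0\ \Longrightarrow\ \exists z\in\,]\tfrac{x_1+x_2}2,x_2[,\ \exists z^*\in T(z):\ \langle z^*,x_2-z\rangle>0;\tag{2}$$
- *strictly quasimonotone* if it is quasimonotone and
$$x_1\neq x_2\ \Longrightarrow\ \exists z\in\,]x_1,x_2[,\ \exists z^*\in T(z):\ \langle z^*,x_2-x_1\rangle\ne0.\tag{3}$$

*Variational* semistrict quasimonotonicity ([7]) is obtained by requiring in (2) only a sequence $z_n\to z$ and elements $z_n^*\in T(z_n)$ with $\langle z_n^*,x_2-z_n\rangle>0$.

We shall use the following known facts. For (a) see [14], [16], [4]. For (b) and (c) see Proposition 4 and Theorem 5 of [7], together with the proof of the latter.

**Theorem 1.**

(a) *$f$ is quasiconvex if and only if $\partial_Cf$ is quasimonotone. If $X$ is Asplund, the same is true for $\partial_Ff$, and hence for $\partial_Lf$.*

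(b) *A quasiconvex $f$ fails to be semistrictly quasiconvex if and only if it takes a constant finite value greater than $\inf f$ on some open ball.*

(c) *If $f$ is semistrictly quasiconvex, $y\in\operatorname{dom}f$, $x^*\in\partial_Cf(x)$ and $\langle x^*,y-x\rangle>0$, then $f<f(y)$ on $[x,y[$.*

We also need two properties, each of which is equivalent to $X$ being Asplund (see [3], [9]):

- every Lipschitz map from an interval into $X^*$ is norm differentiable almost everywhere;
- every nonempty bounded subset of $X^*$ has nonempty relatively weak$^*$ open subsets of arbitrarily small diameter.

Let us mention the closest further work. A duality for continuous functions was obtained in [2], with normal cones to sublevel sets in place of subdifferentials. Almost everywhere differentiability of quasiconvex functions is due to Crouzeix in finite dimensions (see [6]). Rabier [18] extended it, in the Hadamard sense, to separable spaces. The exceptional sets in these results may contain any given line. Dense Fréchet subdifferentiability of all lower semicontinuous functions characterizes Asplund spaces (Fabian [11]).

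## 3. THE CLASSICAL DUALITY FOR CONTINUOUS FUNCTIONS

We start with the local cone monotonicity of quasiconvex functions, an observation which also underlies Crouzeix's theorem.

**Lemma 2.** *Let $f$ be quasiconvex, and let $f(z-\theta e)<f(z)<+\infty$ for some $e\in X$ and $\theta>0$. Then there is $r>0$ such that*
$$f(p)<f(w)<+\infty\quad\text{for all }p\in B(z-\theta e,2r),\ w\in B(z,r),\tag{4}$$
*and, with $L=\theta/r$,*
$$f(w+v-L\|v\|e)\le f(w)\quad\text{for all }w\in B(z,r),\ \|v\|\le r.\tag{5}$$

**Proof** Continuity gives (4). For $v\ne0$, put $\lambda=\|v\|/r$ and $p=w+v/\lambda-\theta e$. Then $p\in B(z-\theta e,2r)$ and $w+v-L\|v\|e=w+\lambda(p-w)$. Quasiconvexity gives (5). □

Exact mean value theorems and calculus rules for non-Lipschitz functions are known under qualification conditions (see [20], [15]). In the next proof, (5) takes the place of such a condition.

**Theorem 3.** *Let $\partial=\partial_C$, or let $X$ be Asplund and $\partial=\partial_L$. If $f$ is quasiconvex and $f(x)<f(y)<+\infty$, then there are $z\in\,]x,y[$ and $z^*\in\partial f(z)$ with*
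$$\langle z^*,y-x\rangle\ge f(y)-f(x).\tag{6}$$

**Proof** Put $e=y-x$, $m=f(y)-f(x)$ and $\varphi(t)=f(x+te)$. Let $t_0<1$ be the largest $t\in[0,1]$ with $\varphi(t)\le\varphi(0)$. We first find $\bar t\in\,]t_0,1[$, $a\ge m$ and $K>0$ such that
$$\varphi(\bar t+t)\ge\varphi(\bar t)+at-Kt^2\quad\text{for small }|t|.\tag{7}$$

The function $\psi(t)=\varphi(t)-mt$ satisfies $\psi(t_0)\le\psi(1)$. If it is constant on $[t_0,1]$, then (7) is clear. Otherwise $\psi(\alpha)<\psi(\beta)$ for some $t_0<\alpha<\beta\le1$. For small $\gamma>0$, the function $\psi(t)+\gamma/(t-t_0)$ then attains its minimum over $]t_0,\beta]$ at some $\bar t<\beta$. This gives (7) with $a=m+\gamma/(\bar t-t_0)^2$.

Let $z=x+\bar te$. Since $f(x)<f(z)$, Lemma 2 applies. Choose $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and put
$$\lambda(h)=\langle e^*,h\rangle-L\,\|h-\langle e^*,h\rangle e\|.$$
By (5) and (7), there is $K'>0$ such that, for small $h$,
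$$f(z+h)\ge f(z+\lambda(h)e)\ge f(z)+a\lambda(h)-K'\|h\|^2.$$

The function $g(z+h)=-a\lambda(h)+K'\|h\|^2$ is convex and continuous. Its two-sided derivative at $z$ along $e$ equals $-a$. Hence (1) provides $z^*\in\partial f(z)$ with $\langle z^*,e\rangle=a$. □

**Proposition 4.** *Let $f$ be quasiconvex and $T\subset\partial_Cf$. Assume that*
$$f(x)<f(y)<+\infty\ \Longrightarrow\ \exists z\in\,]x,y[,\ \exists z^*\in T(z):\ \langle z^*,y-z\rangle>0.\tag{8}$$
*Then $f$ is semistrictly (respectively, strictly) quasiconvex if and only if $T$ is semistrictly (respectively, strictly) quasimonotone.*

**Proof** The operator $T$ is quasimonotone by Theorem 1(a).

Let $f$ be semistrictly quasiconvex and $\langle x_1^*,x_2-x_1\rangle>0$. Theorem 1(c) gives $f(\frac{x_1+x_2}2)<f(x_2)$, so (8) yields (2).

Conversely, assume (2), and suppose that $f$ is constant near a point $y$ with $\inf f<f(y)<+\infty$. By (8) there are $z_1$ and $z_1^*\in T(z_1)$ with $\langle z_1^*,y-z_1\rangle>0$. Repeated use of (2) gives $z_n\to y$ and nonzero $z_n^*\in T(z_n)$, which is impossible. By Theorem 1(b), $f$ is semistrictly quasiconvex.

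A strictly quasiconvex function is nonconstant on every nontrivial segment of its domain. Applying (8) to a subsegment gives (3).

Conversely, assume (3). Then $f$ is constant on no ball in its domain, so it is semistrictly quasiconvex. If it were not strictly quasiconvex, it would therefore be constant on a nontrivial segment $[x_1,x_2]\subset\operatorname{dom}f$. By (3), there would be $z\in\,]x_1,x_2[$, $z^*\in T(z)$ and $i\in\{1,2\}$ with $\langle z^*,x_i-z\rangle>0$. This contradicts Theorem 1(c). □

Theorem 1(a), Theorem 3 and Proposition 4 give our first main result.

**Theorem 5.** *Let $X$ be any Banach space and let $f:X\to\mathbb R\cup\{+\infty\}$ be continuous with convex domain. The following are equivalent:*

(i) *$f$ is semistrictly (respectively, strictly) quasiconvex;*

(ii) *$\partial_Cf$ is semistrictly (respectively, strictly) quasimonotone on $\operatorname{dom}f$.*

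*If $X$ is Asplund, $\partial_C$ may be replaced by $\partial_L$.*

**Remark 6.** (i) Theorem 5 supplies the equivalence denied in [7, Remark 6]. The characterizations proved in [7] are unaffected. Together with Theorem 5, they show that the classical and variational notions agree for $\partial_Cf$ whenever $f$ is continuous.

(ii) Continuity relative to a closed domain would not suffice, even for convex functions. Adapting an example from [19, §23], consider $2s+\max\{1-\sqrt t,|s|\}$ on the half-plane $t\ge0$. It has the subgradient $(1,0)$ at $x_1=(-1,0)$, and no subgradient strictly between $x_1$ and $x_2=(1,0)$.

## 4. FRÉCHET SUBGRADIENTS ALONG LINES

Rule (1) fails for $\partial_F$, and cone monotonicity no longer suffices: the function $t-|s|$ has no Fréchet subgradient on the $t$-axis. We shall instead average the normals to the sublevel sets along the line.

**Theorem 7.** *Let $X$ be Asplund, $f$ quasiconvex, $x\in X$, $e\ne0$ and $\varphi(t)=f(x+te)$. For almost every $t$ with $\inf\varphi<\varphi(t)<+\infty$, the derivative $\varphi'(t)$ exists and there is $z^*\in\partial_Ff(x+te)$ with $\langle z^*,e\rangle=\varphi'(t)$.*

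**Proof** It suffices to work near one such $t$. Translating, and replacing $e$ by $-e$ if necessary, we may assume that $t=0$ and that Lemma 2 applies at $z=x$. Let $J=[-\alpha,\alpha]$, where $0<\alpha<\min\{\theta,r/\|e\|\}$. By (4) and quasiconvexity, $\varphi$ is nondecreasing on $J$.

For $t\in J$, the open convex set $\{f<\varphi(t)\}$ contains $B(x+te-\theta e,r)$ and does not contain $x+te$. Separation gives $u_t\in X^*$ with $\langle u_t,e\rangle=1$, $\|u_t\|\le L$ and
$$f(p)<\varphi(t)\ \Longrightarrow\ \langle u_t,p-x\rangle<t.$$

Divide $J$ into $n$ equal parts. Let $\pi_n(s)$ be the first division point not less than $s$, and put
$$U_n(t)=\int_{-\alpha}^tu_{\pi_n(s)}\,ds.$$
Let $U$ be a cluster point of $(U_n)$ for pointwise weak$^*$ convergence. Then $U$ is $L$-Lipschitz and $\langle U(t),e\rangle=t+\alpha$. Moreover, for $a<b$ in $J$,
$$f(p)<\varphi(a)\ \Longrightarrow\ \Big\langle\frac{U(b)-U(a)}{b-a},\,p-x\Big\rangle\le b.\tag{9}$$

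Since $X$ is Asplund, both $U$ and $\varphi$ are differentiable at almost every interior point $t$ of $J$. Fix such a point and put $u=U'(t)$, so that $\langle u,e\rangle=1$. Fix $\varepsilon>0$, and for small $h\neq0$ let
$$a=t+\langle u,h\rangle-2\varepsilon\|h\|,\qquad b=a+\varepsilon\|h\|.$$
As $h\to0$, both $|a-t|$ and $|b-t|$ are $O(b-a)$. Hence the difference quotient in (9) tends to $u$ in norm.

If $f(x+te+h)<\varphi(a)$, then (9) gives
$$t+\langle u,h\rangle-o(\|h\|)\le t+\langle u,h\rangle-\varepsilon\|h\|,$$
which is false for small $h$. Therefore
$$f(x+te+h)\ge\varphi(a)=\varphi(t)+\varphi'(t)\big(\langle u,h\rangle-2\varepsilon\|h\|\big)+o(\|h\|).$$
Since $\varepsilon$ is arbitrary, $\varphi'(t)u\in\partial_Ff(x+te)$. □

We can now state our second main result.

**Theorem 8.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is Asplund;*

(ii) *the conclusion of Theorem 7 holds for every continuous quasiconvex function and every line;*

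(iii) *every locally Lipschitz quasiconvex function satisfies the conclusion of Theorem 3 with $\partial=\partial_F$;*

(iv) *$\partial_Ff$ is semistrictly quasimonotone for every locally Lipschitz semistrictly quasiconvex $f$.*

*In this case, a locally Lipschitz $f$ is semistrictly (respectively, strictly) quasiconvex if and only if $\partial_Ff$ is semistrictly (respectively, strictly) quasimonotone.*

**Proof** (i)⟹(ii) is Theorem 7.

(ii)⟹(iii). The function $\varphi(t)=f(x+t(y-x))$ is Lipschitz on $[0,1]$. Thus $\varphi'(t)\ge f(y)-f(x)>0$ on a subset of positive measure, and $\varphi(t)>\inf\varphi$ at these points.

(iii)⟹(iv) follows from Proposition 4. Together with Theorem 1(a), that proposition also gives the last assertion.

(iv)⟹(i). Suppose that $X$ is not Asplund. Write $X=\mathbb Re\oplus Y$ with $Y$ closed. Then $Y$ is not Asplund. So there are $\varepsilon>0$ and a nonempty subset $K$ of the unit ball of $Y^*$ whose nonempty relatively weak$^*$ open subsets all have diameter greater than $2\varepsilon$.

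Let $I$ range over the half-open dyadic subintervals of $[0,1[$, and let $I^-,I^+$ be the two halves of $I$. Starting with $V_{[0,1[}=K$, choose inductively unit vectors $y_I\in Y$, numbers $c_I$, and nonempty relatively weak$^*$ open sets $V_{I^\pm}\subset V_I$ such that
$$\langle\cdot,y_I\rangle<c_I-\varepsilon\ \text{ on }V_{I^-},\qquad\langle\cdot,y_I\rangle>c_I+\varepsilon\ \text{ on }V_{I^+}.$$
For $\tau\in[0,1[$, compactness provides a functional $v_\tau$ lying in the weak$^*$ closure of $V_I$ for every $I\ni\tau$. For all other $\tau$ put $v_\tau=0$. Define
$$f(te+y)=\sup_{\tau\in\mathbb R}\Big\{t+\langle v_\tau,y\rangle-\tfrac12\big|t+\langle v_\tau,y\rangle-\tau\big|\Big\}.$$

Each term is an increasing function, with slopes $1/2$ and $3/2$, of a linear functional, and these functionals are uniformly bounded. Hence $f$ is Lipschitz and quasiconvex, and $f(p-se)\le f(p)-s/2$ for $s>0$. By Theorem 1(b), it is semistrictly quasiconvex.

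The term with $\tau=t$ is at least $t-\frac32\|y\|$, while the terms with $|\tau-t|>6\|y\|$ are smaller than this. Consequently $f(te)=t$ and
$$f(te+y)\le t+\sup\{\langle v_\tau,y\rangle:\ |\tau-t|\le6\|y\|\}.\tag{10}$$

Suppose that $z^*\in\partial_Ff(t_0e)$ for some $t_0\in\,]0,1[$. Then $\langle z^*,e\rangle=1$. Let $I\ni t_0$ have length $\ell$, let $t^\pm$ be the centres of $I^\pm$, and put $p^\pm=t^\pm e\mp\frac{\ell}{30}y_I$. By (10),
$$f(p^-)+f(p^+)\le t^-+t^+-\varepsilon\ell/15.$$
The subgradient inequality bounds the same sum from below by $t^-+t^+-o(\ell)$. This is a contradiction as $\ell\to0$.

Thus $\partial_Ff$ is empty on $]0,e[$. On the other hand, $f(te+y)=t$ near $x_1=-e/2$. Hence (2) fails for $x_1$ and $x_2=e$. □

We next show that, unlike Theorem 5, the Fréchet duality does not extend to continuous functions.

**Theorem 9.** *There is a continuous strictly quasiconvex $f:\mathbb R^2\to\mathbb R$ for which $\partial_Ff$ is neither semistrictly nor strictly quasimonotone.*

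**Proof** We start from a singular function whose positive subgradients in $]0,1[$ can occur only at dyadic points. We then remove these by tilting the level curves.

*Step 1.* Let $\varphi(t)=t$ outside $]0,1[$. On $[0,1]$, let $\varphi$ be Salem's function [21] which assigns two thirds of its increment over each dyadic interval to the left half. It is continuous and strictly increasing, and on each dyadic interval its graph lies above the chord. Let $\omega$ be its modulus of continuity.

Let $t\in\,]0,1[$ be nondyadic and $a\in\partial_F\varphi(t)$. Let $m_j$ be the slope of the chord over the dyadic interval $[\alpha_j,\beta_j]\ni t$ of length $2^{-j}$. Then
$$a-o(1)\le\frac{\varphi(\beta_j)-\varphi(t)}{\beta_j-t}\le m_j\le\frac{\varphi(t)-\varphi(\alpha_j)}{t-\alpha_j}\le a+o(1).$$
Since $m_{j+1}/m_j\in\{2/3,4/3\}$, it follows that $a=0$.

*Step 2.* Put $R_1=1$. Inductively, choose $\sigma_j\in\,]0,R_j[$ with $\omega(\sigma_j)\le R_j/j$, and let $R_{j+1}=\sigma_j/20$. Define two continuous functions on $]0,\infty[$:

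- $u=(-1)^j/2$ on $[\sigma_j/2,R_j]$; $u$ is affine in $\log\sigma$ on $[R_{j+1},\sigma_j/2]$ and constant on $[1,\infty[$.
- $\rho=2R_j$ on $[\sigma_j,R_j]$; $\rho$ is affine on $[\sigma_j/2,\sigma_j]$; and $\rho(\sigma)=2\sigma$ elsewhere.

Set
$$V(\sigma,s)=\begin{cases}-\sqrt{\sigma^2+s^2},&\sigma\le0,\\ \min\{\sigma+u(\sigma)s,\ \rho(\sigma)-|s|\},&\sigma>0.\end{cases}$$
This function is continuous, and it is concave and $1$-Lipschitz in $s$. We have $V(\sigma,0)=\sigma$, and $V(\sigma,\cdot)$ is differentiable at $0$ when $\sigma\ne0$. Also
$$V(\sigma_j,(-1)^jR_j)\ge R_j/2.\tag{11}$$

Moreover, $V$ is nondecreasing in $\sigma$. This needs checking only where $u'\ne0$ and the first term of the minimum is active. There $|s|\le2\sigma$ and $|u'(\sigma)|=1/(\sigma\log10)$, so $1+u'(\sigma)s>0$.

*Step 3.* Enumerate the dyadic points of $]0,1[$ without repetition as $q_1,q_2,\dots$, and put
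$$W(\tau,s)=\tfrac34\tau-s^2+\sum_{i\ge1}5^{-i}\big(q_i+V(\tau-q_i,s)\big).$$
Then $W$ is continuous and strictly concave in $s$, and each $W(\cdot,s)$ is an increasing bijection of $\mathbb R$. The equation $W(g(s,t),s)=t$ therefore defines a continuous strictly quasiconvex function $g$, with $g(0,t)=t$. Let $f=\varphi\circ g$ and $e=(0,1)$.

Fix $k$ and put $s_j=(-1)^jR_j$. In the sum defining $W(q_k+\sigma_j,s_j)$, estimate the $k$-th term by (11). In the other terms, drop $\sigma_j$ by monotonicity. Then use differentiability for $i<k$ and the Lipschitz bound for $i>k$. For a constant $c$ independent of $j$, this gives
$$W(q_k+\sigma_j,s_j)\ge q_k+cs_j+\tfrac14\,5^{-k}R_j-o(R_j).$$

Put $h^\pm=(\pm1,\ \pm c+5^{-k-1})$. For large $j$ with $(-1)^j=\pm1$ we obtain
$$f(q_ke+R_jh^\pm)\le\varphi(q_k+\sigma_j)\le f(q_ke)+R_j/j.$$
So every $z^*\in\partial_Ff(q_ke)$ satisfies $\langle z^*,h^\pm\rangle\le0$. Adding these two inequalities gives $\langle z^*,e\rangle\le0$.

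By Step 1 and the monotonicity of $\varphi$, all Fréchet subgradients at points of $]0,e[$ vanish on $e$. Hence (3) fails. By Theorem 7, there are $x_1\in\,]-e,0[$ and $x_1^*\in\partial_Ff(x_1)$ with $\langle x_1^*,e\rangle=1$. Hence (2) fails with $x_2=e$. □

## 5. FRÉCHET SUBGRADIENTS IN ARBITRARY BANACH SPACES

The function built in the proof of Theorem 8 has no Fréchet subgradient on a whole segment. We now show that subgradients can still be found nearby. Since a smooth variational principle is not available, the sublevel sets must supply the required smoothness.

We shall encode these sets by a function $H:J\times X\to\mathbb R\cup\{+\infty\}$, where $J$ is an open interval. In the next three statements we assume that

*$H$ is lower semicontinuous, nonincreasing in its first variable and convex in its second.*

The space $\mathbb R\times X$ carries the norm $|\sigma|+\|h\|$.

**Definition 10.** Let $\varepsilon,r>0$ and $\eta\ge0$. Suppose that $H(\tau,p)<+\infty$ and $[\tau-r,\tau+r]\subset J$. A pair $(a,v)\in\mathbb R\times X^*$ is an *$(\varepsilon,\eta,r)$-subgradient* of $H$ at $(\tau,p)$ if
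$$H(\tau+\sigma,p+h)\ge H(\tau,p)+a\sigma+\langle v,h\rangle-\varepsilon\|h\|-\eta\sigma^-\tag{12}$$
for all $|\sigma|\le r$ and $h\in X$.

Taking $h=0$ and $\sigma>0$ shows that necessarily $a\le0$.

The following lemma halves $\varepsilon$. It may create a large error $\eta'$, but only by increasing $a$, which is bounded above. The idea of paying for errors by an increase of slope is borrowed from Preiss [17].

**Lemma 11.** *Let $(a,v)$ be an $(\varepsilon,\eta,r)$-subgradient at $(\tau,p)$, let $0<\delta\le r/2$, and let $\Lambda\ge\delta-a$. Then there is an $(\varepsilon/2,\eta',r')$-subgradient $(a',v')$ at some point $(\tau',p')$ such that*
$$\|v'-v\|\le\varepsilon,\qquad a'=a-\delta+\frac{(\eta')^2}{648\Lambda},\tag{13}$$
$$r'\le\delta,\qquad|\tau'-\tau|+\|p'-p\|\le\delta,\qquad H(\tau',p')\le H(\tau,p)+\delta,\tag{14}$$
*and, for all $|\sigma|\le r/2$ and $h\in X$,*
$$H(\tau'+\sigma,p'+h)\ge H(\tau',p')+a\sigma+\langle v,h\rangle-\varepsilon\|h\|-\eta|\sigma|-40(\eta+\eta')r'.\tag{15}$$

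**Proof** We may assume that $(\tau,p)=(0,0)$ and $H(0,0)=0$. Take $\ell>0$ so small that $D:=4(\Lambda/\delta)^2\ell\le r$, and put $\kappa=\varepsilon/4$.

*Step 1: choice of $v'$.* By (12), the proper convex function $H(\ell,\cdot)-a\ell-v$ majorizes $-\varepsilon\|\cdot\|$. The sandwich theorem gives $v'$ with $\|v'-v\|\le\varepsilon$ and $H(\ell,h)\ge a\ell+\langle v',h\rangle$ for all $h$. For $0\le d\le D$ put
$$G(d,h)=H(\ell-d,h)-a\ell+(a-\delta)d-\langle v',h\rangle.$$
Using the monotonicity of $H$, we have
$$G(d,h)\ge-\Lambda d,\qquad G(\ell,0)=-\delta\ell.\tag{16}$$

*Step 2: choice of a scale.* We construct points $(d_j,h_j)$ with $d_j>0$, starting from $(d_0,h_0)=(\ell,0)$. Write
$$m_j=-G(d_j,h_j),\qquad s_j=m_j/d_j,\qquad\gamma_j=s_j/(4\Lambda).$$
By (16), $s_0=\delta$, $s_j\le\Lambda$ and $\gamma_j\le1/4$. Call $(d,h)$ *$j$-admissible* if $0\le d\le4d_j$ and
$$G(d,h)+\kappa\|h-h_j\|\le-(1-\gamma_j)m_j.\tag{17}$$
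By (16), this forces $d>0$. If some $j$-admissible point satisfies $-G(d,h)\ge2s_jd$, take it as $(d_{j+1},h_{j+1})$. Otherwise stop.

Since $2^j\delta\le s_j\le\Lambda$, we always have $4d_j\le4^{j+1}\ell\le D$, and the process stops at some index $N$. Put $\bar d=d_N$, $s=s_N$ and $\gamma=\gamma_N$.

The $\gamma_j$ at least double at each step, so $\sum_{j<N}\gamma_j\le1/4$. By (17), $m_{j+1}\ge(1-\gamma_j)m_j$. Hence $m_j\le\frac43m_N$ for all $j\le N$. Using (17) again,
$$\kappa\|h_N\|\le\sum_{j<N}(m_{j+1}-m_j+\gamma_jm_j)\le2s\bar d.\tag{18}$$

Since the process has stopped, every $N$-admissible point satisfies
$$\tfrac34s\bar d\le-G(d,h)<2sd\le8s\bar d.$$
With (17) and (18), this shows that every such point satisfies
$$d>\bar d/4,\qquad-G(d,h)<8s\bar d,\qquad\kappa\|h\|\le10s\bar d.\tag{19}$$

*Step 3: choice of the point.* Let $\theta(d)=\gamma sd+8s(d-2\bar d)^+$, and consider on $[0,4\bar d]\times X$ the function
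$$\Phi(d,h)=G(d,h)+\kappa\|h-h_N\|+\theta(d).$$
It is lower semicontinuous and bounded below, and $\Phi(\bar d,h_N)=-(1-\gamma)m_N$. Ekeland's principle [10] gives a point $(d',p')$ with $\Phi(d',p')\le-(1-\gamma)m_N$ such that, for all $(d,h)$ in this set,
$$\Phi(d,h)\ge\Phi(d',p')-\tfrac12\gamma s|d-d'|-\kappa\|h-p'\|.\tag{20}$$

Since $\theta\ge0$, this point is $N$-admissible. By (19), $\theta(d')\le-G(d',p')<8s\bar d$, and therefore $d'<3\bar d$. Put $r'=\bar d/4$ and $\tau'=\ell-d'$. Then
$$r'<d'<12r',\qquad\varepsilon\|p'\|\le160\,sr'.\tag{21}$$

For $|\sigma|\le r'$ we may apply (20) at $(d'-\sigma,p'+h)$. The slopes of $\theta$ lie between $\gamma s$ and $(\gamma+8)s$, so
$$G(d'-\sigma,p'+h)\ge G(d',p')+\tfrac12\gamma s\sigma-9s\sigma^--2\kappa\|h\|.$$
Put $a'=a-\delta+\gamma s/2$ and $\eta'=9s$. The last inequality says that $(a',v')$ is an $(\varepsilon/2,\eta',r')$-subgradient at $(\tau',p')$, and (13) holds.

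*Step 4: the remaining estimates.* Since $G(d',p')\le0$,
$$H(\tau',p')\le a\tau'+\langle v,p'\rangle+\delta d'+\varepsilon\|p'\|.\tag{22}$$
The numbers $r'$, $d'$, $|\tau'|$ and $\|p'\|$ are bounded by fixed multiples of $\ell$. Hence (14) holds when $\ell$ is small enough.

Finally, apply (12) with increment $(\tau'+\sigma,p'+h)$, and use (22) and $(\tau')^-\le d'$. This gives (15) with $2\varepsilon\|p'\|+(\delta+\eta)d'$ in place of $40(\eta+\eta')r'$. By (21) and $\delta\le s$,
$$2\varepsilon\|p'\|+(\delta+\eta)d'\le(332s+12\eta)r'\le40(\eta+\eta')r'.\qquad\square$$

**Proposition 12.** *Let $(a_0,v_0)$ be an $(\varepsilon_0,\eta_0,r_0)$-subgradient of $H$ at $P_0\in J\times X$, and let $0<\delta\le1$. Then there are a point $P$ with $\|P-P_0\|\le\delta$ and a pair $(a,v)\in\partial_FH(P)$ with $a_0-\delta\le a\le0$.*

**Proof** Apply Lemma 11 repeatedly, with $\Lambda=1-a_0$ and $\delta_n=2^{-n-1}\min\{\delta,r_n\}$. This is allowed because (13) gives $\delta_n-a_n\le\sum_{k\le n}\delta_k-a_0\le\Lambda$. We obtain $(\varepsilon_n,\eta_n,r_n)$-subgradients $(a_n,v_n)$ at points $P_n$, where $\varepsilon_n=2^{-n}\varepsilon_0$ and $r_n$ decreases to $0$.

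Since $a_n\le0$, relation (13) shows that $\sum\eta_n^2<\infty$ and that $a_n$ converges to some $a\in[a_0-\delta,0]$. It also shows that $v_n$ converges in norm to some $v$. By (14) and lower semicontinuity, $P_n$ converges to a point $P\in J\times X$ with
$$\|P-P_n\|\le2^{-n}\min\{\delta,r_n\},\qquad H(P)\le H(P_n)+2^{-n}r_n.$$

Let $\rho=|\sigma|+\|h\|>0$ be small, and choose $n\ge1$ with $r_{n+1}<4\rho\le r_n$. Write $P+(\sigma,h)=P_{n+1}+(\sigma',h')$. The increments $(\sigma,h)$ and $(\sigma',h')$ differ by at most $2^{1-n}\rho$. In particular, $|\sigma'|+\|h'\|\le2\rho\le r_n/2$. By (15),
$$H(P+(\sigma,h))\ge H(P)+a_n\sigma'+\langle v_n,h'\rangle-\big(2^{1-n}+2\varepsilon_n+162\eta_n+160\eta_{n+1}\big)\rho.$$
As $\rho\to0$ we have $n\to\infty$. The right-hand side is therefore $H(P)+a\sigma+\langle v,h\rangle+o(\rho)$. □

This leads to our last main result.

**Theorem 13.** *Let $X$ be any Banach space, let $f$ be locally Lipschitz and quasiconvex, and let $f(x)<f(y)<+\infty$. Then there are $z\in\,]x,y[$, $z_n\to z$ and $z_n^*\in\partial_Ff(z_n)$ such that*
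$$\liminf_n\,\langle z_n^*,y-x\rangle\ge f(y)-f(x).$$

**Proof** Put $e=y-x$. Choose $z\in\,]x,y[$ at which $f$ has a derivative $m\ge f(y)-f(x)$ along $e$, and let $\tau_0=f(z)$. Take $\beta>0$ so small that $f(z+te)-\tau_0$ is finite and has the sign of $t$ for $0<|t|\le\beta$. By continuity, there are $\rho>0$ and an open interval $J\ni\tau_0$ such that
$$f(p-\beta e)<\tau<f(p+\beta e)\quad\text{for }\tau\in J,\ \|p-z\|\le\rho.$$
For these $(\tau,p)$ define
$$H(\tau,p)=\min\{t\in\mathbb R:\ f(p-te)\le\tau\}\in\,]-\beta,\beta[.$$
Put $H(\tau,p)=+\infty$ when $\|p-z\|>\rho$. Since $f$ is continuous and quasiconvex, $H$ satisfies the assumptions of this section.

By the choice of $\beta$, we have $H(\tau,z)\to0=H(\tau_0,z)$ as $\tau\to\tau_0$. Since $f(z-H(\tau,z)e)=\tau$, the function $H(\cdot,z)$ has derivative $-1/m$ at $\tau_0$. Convexity gives
$$H(\tau,z+h)\ge H(\tau,z)-(2\beta/\rho)\|h\|\quad\text{for all }h\in X.$$
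Let $0<\delta<\min\{1,\rho\}$. It follows that $(-1/m-\delta,0)$ is a $(2\beta/\rho,2\delta,r_0)$-subgradient at $(\tau_0,z)$ for some $r_0>0$.

Proposition 12 gives a point $(\tau,p)$ with $\|p-z\|\le\delta$ and a pair $(a,v)\in\partial_FH(\tau,p)$ with $-1/m-2\delta\le a\le0$. For small $|t|$ we have $H(\tau,p+te)=H(\tau,p)+t$, so $\langle v,e\rangle=1$.

Let $q=p-H(\tau,p)e$, so that $f(q)=\tau$. For small $h$, the definition of $H$ gives
$$H(f(q+h),p+h)\le H(\tau,p).$$
Since $f(q+h)-f(q)=O(\|h\|)$, the subgradient inequality for $H$ yields
$$0\ge a\,\big(f(q+h)-f(q)\big)+\langle v,h\rangle-o(\|h\|).$$
As $v\ne0$, this excludes $a=0$. Hence $q^*=v/|a|$ belongs to $\partial_Ff(q)$, and
$$\langle q^*,e\rangle\ge(1/m+2\delta)^{-1},\qquad\|q-z\|\le\delta+\beta\|e\|.$$
Letting $\beta$ and $\delta$ tend to $0$ completes the proof. □

**Corollary 14.** *Let $f$ be locally Lipschitz and quasiconvex on any Banach space. Then:*

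(i) *$\partial_Ff$ is nonempty on a dense subset of $\operatorname{dom}f$;*

(ii) *$f$ is semistrictly quasiconvex if and only if $\partial_Ff$ is variationally semistrictly quasimonotone.*

**Proof** (i) On each open ball in $\operatorname{dom}f$, either $f$ is constant or Theorem 13 applies.

(ii) In Theorem 13 the sequence $(z_n^*)$ is bounded, so $\langle z_n^*,y-z_n\rangle>0$ for large $n$. If $f$ is semistrictly quasiconvex and $\langle x_1^*,x_2-x_1\rangle>0$, Theorem 1(c) allows us to apply this to $[\frac{x_1+x_2}2,x_2]$. This is the variational property.

Conversely, assume that property, and suppose that $f$ is constant near a point $y$ with $\inf f<f(y)<+\infty$. Theorem 13 gives $w$ and $w^*\in\partial_Ff(w)$ with $\langle w^*,y-w\rangle>0$. The variational property gives another such pair, whose base point is less than half as far from $y$. Repeating this produces nonzero subgradients arbitrarily near $y$, a contradiction. We conclude by Theorem 1(b). □

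**Remark 15.** Quasiconvexity has to be assumed in Corollary 14(ii). Indeed, a non-Asplund space has a nowhere Fréchet differentiable equivalent norm ([9]), and the negative of this norm has no Fréchet subgradient. We do not know whether Theorem 13 remains true for merely continuous quasiconvex functions on non-Asplund spaces.
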